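# The price of locality in state-following online optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**—State-following (StaF) methods compute a regulator from evaluations of an optimal control problem in a ball that travels with the state. This paper bounds the loss of optimality that every such method must accept. The plants are control-affine, with a controllable linear part, a matched nonlinearity of linear growth, and a uniformly invertible input gain. The state costs are smooth and strongly convex, with condition number at most $1+\kappa$. If the ball is small compared with the set of initial states, the best worst-case ratio of incurred to optimal cost is $\kappa^{o(1)}$, $\kappa^{1/4+o(1)}$, or $\kappa^{1-o(1)}$, according to whether the states outnumber the inputs by zero, one, or at least two. The first two rates are attained by explicit controllers that evaluate only the cost and its gradient at the current state. In the third case, the dependence on the radius of the ball is also determined, up to a factor $\kappa^{o(1)}$. The lower bounds allow unlimited memory, computation, and randomization.

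## I. Introduction

Adaptive dynamic programming constructs feedback from an estimate of the optimal value function. Since global estimates are expensive, Kamalapurkar, Rosenfeld, and Dixon [1] proposed to maintain the estimate only near the current state, using the moving kernels of [2] and Bellman errors evaluated in a moving ball. The approach has since been combined with regional approximations and applied to motion planning [3].

The analysis in [1] gives ultimate boundedness under excitation and gain conditions. It does not compare the accumulated cost with the optimal cost. In the regulation example of [1], the StaF controller incurs a cost of 2.82, against 1.83 for a global method. It is therefore natural to ask whether better kernels, better update laws, or the memory proposed at the end of [1] can remove such losses, and how large the ball must be.

The contribution of this paper is a worst-case answer for smooth strongly convex costs and the plants of Assumption 1. The answer depends on the number $d$ of unactuated state directions. For small balls, the best cost ratio grows with the condition number at exponent $0$ if $d=0$, exponent $1/4$ if $d=1$, and exponent $1$ if $d\geq2$. A feedback that ignores the cost already achieves exponent $1$. Hence, local learning improves the exponent exactly when $d\leq1$, a case that includes the regulation example of [1]. If $d\geq2$, a bounded ratio requires a ball $\kappa^{1/2-o(1)}$ times as large as the set of initial states.

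Comparison with a fully informed optimum is classical in navigation without a map [4], [5]. In online control, competitive ratios and regret bounds are available for disturbances and costs that are revealed as time passes [6]–[9]. Sharp or nearly sharp ratios are also known for chasing convex sets and functions [10], [11], where each request is revealed in full and there is no drift. Here the cost is fixed, and it is revealed only where the plant goes. The case $d=0$ is close to the study of gradient path lengths [12], and its short proof uses the self-contraction idea of [13]. The principal results are those for $d\geq1$. Their proofs use two standard devices: geometrically increasing guesses of the optimal cost [14], and instances that cannot be distinguished until a decision has been made (see [15] for a recent use in safe control).

## II. State-Following Controllers

### A. Problem Formulation

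Consider the system $\dot x=f(x)+g(x)u$, where $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Assumption 1.** The dynamics have the form $f(x)=Ax+B\varphi(x)$ and $g(x)=BG(x)$, where $(A,B)$ is controllable and $\operatorname{rank}B=m$. The functions $\varphi$ and $G$ are locally Lipschitz, and $|\varphi(x)|/|x|$, $G(x)$, and $G(x)^{-1}$ are bounded.

Let $d\triangleq n-m$. For example, a planar point mass with two force inputs has $d=2$. For a fixed positive definite matrix $R$, the cost is
$$J_Q\triangleq\int_0^\infty\left(Q(x)+u^TRu\right)dt,$$
and $V_Q^*(x_0)$ denotes its infimum over locally square integrable inputs.

Let $\mathcal P$ be the set of convex functions $P\geq0$ such that $P(0)=0$ and $\nabla P$ is $2$-Lipschitz. For $\kappa\geq3$, the state cost belongs to
$$\mathcal Q_\kappa\triangleq\left\{x\mapsto|x|^2+\kappa P(x):P\in\mathcal P\right\}.$$

### B. The Price of Locality

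A controller knows $f,g,R,\kappa$, and $x_0$, and assigns an input signal to each $Q\in\mathcal Q_\kappa$. Let $B_r(x)$ be the closed ball of radius $r$ about $x$. The controller is called *$r$-local* if the following holds for every $t$: whenever $x(\cdot)$ is its trajectory under $Q$, and $Q'$ agrees with $Q$ on $\bigcup_{\tau\leq t}B_r(x(\tau))$, the inputs assigned to $Q$ and $Q'$ agree on $[0,t]$. A randomized controller is a random choice of such a controller. The *price of locality* is
$$\Pi\triangleq\inf_{r\text{-local}}\ \sup_{Q\in\mathcal Q_\kappa,\ 0<|x_0|\leq L}\frac{\mathbb E\,J_Q}{V_Q^*(x_0)},$$
where randomized controllers are allowed. Let $\vartheta\triangleq r/L$.

**Theorem 1.** *Provided Assumption 1 holds, there are constants $c,C>0$, depending only on the plant and $R$, such that the following hold for all $\kappa\geq3$ and $r,L>0$.*

*(a) If $d=0$, then $\Pi\leq C\log\kappa$.*

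*(b) If $d=1$, then $\Pi\leq C\kappa^{1/4}\log^6\kappa$. If, in addition, $\vartheta\leq c$, then $\Pi\geq c\kappa^{1/4}$.*

*(c) If $d\geq2$, then*
$$e^{-C\sqrt{\log\kappa}}\,\frac{\kappa}{(1+\vartheta)^2}\leq\Pi\leq C\left(1+\frac{\kappa}{(1+\vartheta)^2}\right).$$

*(d) If $d\geq3$, then $\Pi\geq c_\vartheta\kappa$, where $c_\vartheta>0$ depends only on the plant, $R$, and $\vartheta$.*

*The upper bounds in (a) and (b) are attained by deterministic controllers that evaluate $Q$ and $\nabla Q$ only at the current state.*

The upper bounds are proved in Section IV and the lower bounds in Section V.

*Remark 1.* The update laws of [1] evaluate $Q$ only in $B_r(x(t))$. The lower bounds therefore apply to them for any kernels, gains, initial weights, and extrapolation signals selected without further knowledge of $Q$. This does not contradict the boundedness theorem of [1], which makes no assertion about cost ratios.

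### C. Normal Form

Hereafter, $c$ and $C$ may change from line to line, and $e_i$ denotes a standard basis vector.

**Lemma 1.** *Let $S\in\mathbb R^{d\times d}$ be any fixed matrix with $(S,e_d)$ controllable. Each bound in Theorem 1 follows from the same bound for $R=I$ and a plant*
$$\dot z=Sz+e_da+Hw',\qquad\dot w=u,\tag{1}$$
*where $x=(z,w)$, $w=(a,w')\in\mathbb R\times\mathbb R^{m-1}$, and $H$ is a constant matrix. If $d=1$, one can take $S=0$ and $H=0$. If $d=0$, then $z$ is absent.*

*Proof:* Select coordinates in which $B=[0\ \ I]^T$. Then $\dot z=A_1z+A_2w$, and $(A_1,A_2)$ is controllable by the Hautus test. For $d\geq1$, Heymann's lemma [16] gives a matrix $K_0$ and a vector $b_0$ such that $(A_1+A_2K_0,A_2b_0)$ is controllable. By pole placement, $K_0$ can be selected so that $A_1+A_2K_0$ has the characteristic polynomial of $S$. The pair is then similar to $(S,e_d)$.

Replace $w$ by $w-K_0z$, express it in a basis that starts with $b_0$, and take its derivative as the new input. This gives (1). If $d=1$, take the remaining basis vectors in $\ker A_2$.

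By Assumption 1, the old and new values of $|x|^2+|u|^2$ are comparable. If $T$ is the change of state coordinates and $P\in\mathcal P$, then $(P\circ T)/C$ and $(P\circ T^{-1})/C$ belong to $\mathcal P$. Thus, a local controller for either problem gives one for the other, with incurred costs, optimal costs, $r$, and $L$ changed by bounded factors. ∎

Only (1) is considered from now on. Convexity and smoothness give
$$Q(sx)\leq sQ(x)\ \ (0\leq s\leq1),\qquad|\nabla Q|^2\leq8\kappa Q,\qquad Q(x+e)\leq2Q(x)+4\kappa|e|^2.\tag{2}$$
The third inequality follows from the second, which makes $\sqrt Q$ Lipschitz. Since $\left|\frac{d}{dt}|x|^2\right|\leq C(|x|^2+|u|^2)$, every trajectory of finite cost tends to the origin, and
$$\sup_t|x(t)|^2\leq CJ_Q.\tag{3}$$
A fixed stabilizing linear feedback costs at most $C\kappa|x_0|^2$. Hence, $1\leq\Pi\leq C\kappa$, and $\kappa$ can be assumed large in all the proofs.

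## III. Controller Development

### A. No Unactuated Direction

For $\dot x=u$, the input
$$u=-\sqrt{Q(x)}\,\frac{\nabla Q(x)}{|\nabla Q(x)|}\tag{4}$$
is applied until $Q(x)\leq|x_0|^2/\kappa$, and $u=-x$ is applied thereafter. The law (4) is a variant of Sontag's formula [17].

### B. One Unactuated Direction

Write $x=(y,w)$ and $w=(v,w')$, so that $\dot y=v$ and $\dot w=u=(u_1,u')$. Define
$$\Lambda\triangleq\kappa^{1/4},\qquad\epsilon\triangleq\frac{|x_0|}{\sqrt\kappa},\qquad\zeta(x)\triangleq y+\frac v\Lambda,\qquad E(x)\triangleq\frac{Q(x)}\Lambda+\Lambda|w|^2.$$
The quantity $\zeta$ is the position at which the plant would come to rest under $\dot v=-\Lambda v$. The controller consists of three maneuvers.

*1) Termination.* Let $\xi(t)\triangleq((1+t)e^{-t},-te^{-t},0)$, which is a trajectory starting at $e_1$. From a state $x_1$, the controller follows the trajectory
$$e^{-\Lambda t}\left(x_1-\zeta(x_1)e_1\right)+\zeta(x_1)\xi(t).$$
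By (2), its cost is at most
$$C\left(E(x_1)+\kappa\zeta(x_1)^2\right).\tag{5}$$
Let $\zeta_0\triangleq\zeta(x_0)$. If $|\zeta_0|\leq2\epsilon$, termination is applied immediately. Otherwise, after a reflection $x\mapsto-x$ if necessary, $\zeta_0>2\epsilon$.

*2) Braking.* This maneuver is skipped if $v_0\leq0$. If $v_0>0$, the input
$$u_1=-\Lambda v,\qquad u'=-\Lambda^{-1}\nabla_{w'}Q(x)\tag{6}$$
is applied for time $\Lambda^{-1}\log\kappa$. The remaining velocity $v_0/\kappa$ is then removed by constant deceleration over time $1/\Lambda$, with $u'=0$.

*3) Descent.* A descent starts at a state $x_s$ with $y_s>\epsilon$ and $-\Lambda y_s\leq v_s\leq0$, and has a budget $b\geq E(x_s)$. Introduce
$$\omega\triangleq\frac wy,\qquad q(y,\omega)\triangleq\frac{Q(y,y\omega)}y,\qquad\eta\triangleq\frac1\kappa+\log\frac{y_s}y.$$
Then $\dot y=\omega_1y$ and $u=\omega_1w+y\dot\omega$, so $\dot\omega$ can be assigned freely. The function $q$ is convex in $\omega$ and, by (2), nondecreasing in $y$. Thus, inward motion cannot make any direction $\omega$ more expensive.

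First, $\omega$ is held at its initial value $\omega^s$ for time $1/\Lambda$. The descent then proceeds in stages. At the start of a stage, set $Y\triangleq y$ and $\Delta\triangleq\min\{\eta,1\}$, and define
$$\Omega\triangleq\{\omega:-\Lambda\Delta\leq\omega_1\leq0\},\qquad F(y,\omega)\triangleq Yq(y,\omega)+\frac b\Delta\,\omega_1.$$
The last term of $F$ rewards inward motion. The update law
$$\dot\omega=\operatorname{proj}_\Omega\left(-\frac{\nabla_\omega F}{\Lambda Y^2}\right),\qquad\nabla_\omega F=Y\nabla_wQ(x)+\frac b\Delta e_1,\tag{7}$$
is applied until $y=Ye^{-\Delta}$, where $\operatorname{proj}_\Omega$ is the projection onto the tangent cone of $\Omega$ at $\omega$. After the initial hold, $\eta\geq|\omega_1^s|/\Lambda$, and $\Delta$ never decreases. Hence, in every stage, $\Omega$ contains both $\omega^s$ and the current $\omega$.

A Lipschitz vector field projected on a convex polyhedron has unique absolutely continuous solutions [18, Ch. 2]. Here the field is locally Lipschitz, and inequality (10) below, which holds for every $b$, keeps the solution in a compact set during each stage.

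The first descent uses $b=E(x_s)$. As soon as $y=\epsilon$, termination is applied. If, before then, either $E(x)$ or the cost accumulated in the current descent reaches $Kb$, a new descent is started from the current state with budget $Kb$. Here $K\triangleq2C_2\log^3\kappa$, where $C_2\geq1$ is the absolute constant in Lemma 4.

## IV. Cost Analysis

Let $\rho\triangleq2V_Q^*(x_0)$, and let $x^*$ be a trajectory from $x_0$ of cost at most $\rho$. Neither is known to the controller.

### A. Dependence on the Radius

*Proof of the upper bound in Theorem 1(c):* If $r\leq C|x_0|$, a stabilizing linear feedback suffices. Otherwise, the trajectory of that feedback stays in $B_r(x_0)$. The controller then selects, at time zero, a trajectory whose cost is within a factor two of the infimum over trajectories in $B_r(x_0)$. This cost is at most $C\kappa|x_0|^2$.

If $x^*$ stays in $B_r(x_0)$, the ratio is at most four. If not, (3) gives $\rho\geq cr^2$, and the ratio is at most $C\kappa|x_0|^2/r^2$. Since $r/|x_0|\geq\vartheta$, the bound follows. ∎

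### B. No Unactuated Direction

*Proof of Theorem 1(a):* Fix a level $l>0$. By time $2\rho/l$, the trajectory $x^*$ visits a point $\bar x$ with $Q(\bar x)\leq l/2$. The Cauchy–Schwarz inequality gives $|\bar x-x_0|\leq D\triangleq\rho\sqrt{2/l}$.

Along (4), $Q$ decreases. While $Q(x)\geq l$, convexity gives $\nabla Q(x)^T(x-\bar x)\geq l/2$. Hence, $|x-\bar x|$ decreases and $|\nabla Q(x)|\geq l/(2D)$. The part of the trajectory with $l\leq Q\leq2l$ therefore has length at most $2D$. Since the running cost is $2\sqrt Q\,|\dot x|$, this part costs at most $8\rho$.

There are at most $C\log\kappa$ dyadic levels before the switch to $u=-x$. The remaining cost is at most $C|x_0|^2\leq C\rho$. ∎

### C. One Unactuated Direction

The analysis compares the controller with a shifted copy of $x^*$. Let $\delta\triangleq(\rho/\Lambda^3)^{1/2}$, so that $\kappa\delta^2=\Lambda\rho$.

**Lemma 2.** *The initial state satisfies $E(x_0)\leq C\Lambda\rho$. Furthermore, there is a trajectory $x^\circ$ tending to the origin such that*
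$$v^\circ(0)=v_0,\qquad y^\circ(0)\geq y_0+\delta,\qquad y^\circ(1/\Lambda)\geq\zeta_0+\delta,$$
$$\sup_t|x^\circ|^2\leq C\rho,\qquad\sup_tQ(x^\circ)\leq C\Lambda^2\rho,\qquad\int_0^\infty Q(x^\circ)\,dt\leq C\Lambda\rho.\tag{8}$$

*Proof:* By (3), $\sup|x^*|^2\leq C\rho$. By (2),
$$\sup_tQ(x^*)\leq\int_0^\infty|\nabla Q(x^*)||\dot x^*|\,dt\leq\sqrt{8\kappa}\,\rho.$$
These two estimates bound $E(x_0)$. Moreover,
$$|y^*(1/\Lambda)-\zeta_0|=\left|\int_0^{1/\Lambda}(\Lambda^{-1}-t)\,u_1^*(t)\,dt\right|\leq\delta.$$
The first entry of $\xi$ exceeds $1/2$ on $[0,1]$. Hence, by (2), $x^\circ\triangleq x^*+4\delta\xi$ has the stated properties. ∎

If $|\zeta_0|\leq2\epsilon$, then (5) and Lemma 2 bound the total cost by $C\Lambda\rho$. Assume hereafter that $\zeta_0>2\epsilon$. Then $y^\circ$ attains a positive maximum $y^+$ at some time $t^+$.

**Lemma 3.** *The cost of braking and the first budget are at most $C\Lambda\rho\log\kappa$. Every descent starts at a state satisfying*
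$$\epsilon<y_s\leq\min\{2|x_0|,\ y^+-\delta\},\qquad-\Lambda y_s\leq v_s\leq0.\tag{9}$$

*Proof:* Descents preserve (9) until $y=\epsilon$, so only the first needs to be checked. If $v_0\leq0$, the claims follow from $y_0\geq\zeta_0>2\epsilon$ and Lemma 2.

Suppose $v_0>0$. Then $t^+>0$, so $v^\circ(t^+)=0$. The point
$$\bar x\triangleq(\zeta_0/y^+)\,x^\circ(t^+)=(\zeta_0,0,\bar w')$$
satisfies $Q(\bar x)\leq C\Lambda^2\rho$ and $|\bar w'|^2\leq C\rho$. Under (6), $\zeta$ is constant, and hence $\dot y=-\Lambda(y-\zeta_0)$. The function $V_L\triangleq Q(x)/\Lambda+\frac\Lambda2|w'-\bar w'|^2$ therefore satisfies
$$\dot V_L=-\nabla Q(x)^T(x-\bar x)-|u'|^2\leq Q(\bar x)-Q(x)-|u'|^2.$$
Also, $V_L(0)\leq C\Lambda\rho$ and $\int u_1^2\,dt\leq\Lambda v_0^2/2$. Integration over time $\Lambda^{-1}\log\kappa$ bounds the cost and $E$ by $C\Lambda\rho\log\kappa$.

The final deceleration moves the state by at most $2\epsilon$, so these bounds persist by (2). It ends with $v=0$ and $\zeta_0-\epsilon\leq y\leq\zeta_0$, which gives (9). ∎

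**Lemma 4.** *There are absolute constants $C_1,C_2$ such that, in a descent with $b\geq C_1\Lambda\rho$, the accumulated cost and $E(x)$ never exceed $C_2b\log^3\kappa$.*

*Proof:* The initial hold does not increase $E$ and costs at most $b$. Each stage doubles $\eta$ or increases it by one. Since $y_s/\epsilon\leq2\sqrt\kappa$, there are at most $C\log\kappa$ stages.

Consider a stage that starts at time $t_0$. Since $\dot y\leq0$ and $q$ is nondecreasing in $y$, the law (7) gives $\dot F\leq-\Lambda Y^2|\dot\omega|^2$. The last term of $F$ lies in $[-\Lambda b,0]$, and $Yq\geq Q$, with equality at $t_0$. Hence,
$$\frac{Q(x(t))}\Lambda+\int_{t_0}^tY^2|\dot\omega|^2\,d\tau\leq\frac{Q(x(t_0))}\Lambda+b.\tag{10}$$
Summing over stages bounds $Q/\Lambda$ and $\int y^2|\dot\omega|^2$ by $Cb\log\kappa$.

To bound the remaining terms, a point $\bar\omega\in\Omega$ is constructed such that
$$F(Y,\bar\omega)\leq0,\qquad\Lambda|Y\bar\omega|^2\leq b.\tag{11}$$
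By (8) and (9), $\log(y^+/y_s)\geq\delta/y^+\geq c\Lambda^{-3/2}\geq1/\kappa$ for large $\kappa$. Thus, $\log(y^+/Y)\geq\Delta$. Let $t^++T$ be the first time after $t^+$ at which $y^\circ=Y$, and let $\omega^a$ be the average of $w^\circ/y^\circ$ over $[t^+,t^++T]$. On this interval $y^\circ\geq Y$. For $C_1$ large, Jensen's inequality, the monotonicity of $q$, and (8) give
$$\omega_1^a=-\frac{\log(y^+/Y)}T\leq-\frac\Delta T,\qquad Yq(Y,\omega^a)\leq\min\left\{\frac bT,\Lambda b\right\},\qquad\Lambda|Y\omega^a|^2\leq b.$$

If $\omega_1^a\geq-\Lambda\Delta$, then $\bar\omega=\omega^a$ satisfies (11). Otherwise, let $\bar\omega$ be the point of the segment from $\omega^s$ to $\omega^a$ whose first entry is $-\Lambda\Delta$. Since $E(x_s)\leq b$, both endpoints satisfy $Yq(Y,\omega)\leq\Lambda b$ and $\Lambda|Y\omega|^2\leq b$. Convexity again gives (11).

By monotonicity, $F(y,\bar\omega)\leq0$ throughout the stage. Convexity and (7) then give
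$$\frac d{dt}\left(\frac{\Lambda Y^2}2|\omega-\bar\omega|^2\right)\leq F(y,\bar\omega)-F(y,\omega)\leq-Q(x)-\frac b\Delta\,\omega_1.$$
Since $\int|\omega_1|\,dt\leq\Delta$ over the stage,
$$\frac\Lambda2|Y\omega(t)-Y\bar\omega|^2+\int_{t_0}^tQ\,d\tau\leq\frac\Lambda2|w(t_0)-Y\bar\omega|^2+b.\tag{12}$$
By (11) and (12), $|w(t)|\leq|w(t_0)|+4\sqrt{b/\Lambda}$. Hence, $\Lambda|w|^2\leq Cb\log^2\kappa$ in all stages.

In each stage, (12) now bounds $\int Q$ by $Cb\log^2\kappa$. The same bound holds for $\int\omega_1^2|w|^2\leq\Lambda\sup|w|^2$. Since $u=\omega_1w+y\dot\omega$, summing over stages completes the proof. ∎

*Proof of the upper bound in Theorem 1(b):* A descent with budget $b$ costs at most $Kb$, and it lasts a finite time because $Q\geq\epsilon^2$. By Lemma 4, no restart occurs once $b\geq C_1\Lambda\rho$. With Lemma 3, the last budget is therefore $b_f\leq C\Lambda\rho\log^3\kappa$. All descents together cost at most $2Kb_f$.

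Termination starts with $E\leq Kb_f$ and $0\leq\zeta\leq\epsilon$. By (5) and Lemma 3, the total cost is at most $C\Lambda\rho\log^6\kappa$. ∎

## V. Lower Bounds

Fix an $r$-local controller with finite worst-case ratio $p\geq1$. Runs under different costs are coupled by using the same random choices. Notation introduced in each subsection is local to it.

### A. One Unactuated Direction

A controller must either brake sharply without knowing that this is necessary, or risk an expensive return.

*Proof of the lower bound in Theorem 1(b):* Let $s\triangleq4r\leq L$, and start at $(y,v,w')=(0,s,0)$. For $Q_0\triangleq|x|^2$, the optimal cost is at most $Cs^2$. Hence, with probability at least $1/2$, the input satisfies $\int|u|^2\leq Cps^2$. On this event, $|v-s|\leq s/4$ on $[0,\tau]$, where $\tau\triangleq c/p\leq1/5$. Define
$$Y\triangleq s\tau/4,\qquad Q_1\triangleq|x|^2+\tfrac\kappa2(y-v-Y)_+^2\in\mathcal Q_\kappa.$$
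On $[0,\tau]$, $y-v\leq-2r$, so $Q_0$ and $Q_1$ agree on all the balls seen. The controller therefore also reaches $y(\tau)\geq3Y$ under $Q_1$.

If the cost is finite, $y$ must later fall to $2Y$. When $y\geq2Y$ and $v<0$,
$$(y-v-Y)_+^2\geq(Y+|v|)^2\geq4Y|v|.$$
The integral of $|v|$ over such times is at least $Y$. Thus, $\mathbb EJ_{Q_1}\geq\kappa Y^2$.

An informed controller can stop at $y=Y/2$ by constant deceleration and then follow $(Y/2)\xi$. The penalty vanishes along this trajectory, so $V_{Q_1}^*(x_0)\leq Cs^2/\tau$. Hence, $p\geq c\kappa\tau^3$, which gives $p^4\geq c\kappa$. ∎

### B. At Least Two Unactuated Directions

The construction draws the state outward. At every moment, the observations are consistent with an inexpensive return route a little farther on. Turning back early is costly if that route exists, and continuing is costly if it does not.

Select $S$ in Lemma 1 so that, with $y\triangleq z_{d-1}$ and $v\triangleq z_d$,
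$$\dot z_i=-z_i+z_{i+1}+(Hw')_i\ \ (i\leq d-2),\qquad\dot y=v+e_y,\qquad\dot v=a+e_v,$$
where $|e_y|+|e_v|\leq C|w'|$. The class $\mathcal Q_\kappa$ is invariant under $Q\mapsto s^{-2}Q(s\,\cdot)$, so take $L=2$. The bound is trivial unless $1+r\leq\sqrt\kappa$, which is assumed. Define
$$N\triangleq\lceil\sqrt{\log\kappa}\rceil,\qquad\mu\triangleq\frac1{4N^2},\qquad\theta_j\triangleq1-\frac j{2N},\qquad\Gamma(\theta)\triangleq\exp\frac{1-\theta^2}{2\mu},$$
and $\Gamma_j\triangleq\Gamma(\theta_j)$. Then $\Gamma_0=1$, $\Gamma_j\leq e^{2N}\Gamma_{j-1}$, and $\Gamma_N\geq\kappa^{3/2}$. For large $\kappa$, there is consequently an index $1\leq k\leq N$ such that
$$e^N(1+r)\leq\Gamma_k\leq e^{3N}(1+r).\tag{13}$$

For $\lambda\in[1/2,1]$, let
$$\ell_\lambda(x)\triangleq2\lambda v-(\lambda^2+\mu)y-a.$$
Then $\ell_\lambda(x)=\nu(\lambda)^TX(x)$, where
$$\nu(\lambda)\triangleq(1,\ 1-\lambda^2,\ 2-2\lambda),\qquad X(x)\triangleq(\ell_1(x),\ y,\ -v).$$
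Let $\gamma(\lambda)\triangleq4r(\theta_k-\lambda)_+$ for all real $\lambda$. For $k\leq j\leq N$, define
$$\mathcal C_j\triangleq\{X\in\mathbb R^3:\nu(\lambda)^TX\leq\gamma(\lambda)\ \ \forall\lambda\in[\theta_j,1]\},$$
$$D_j(x)\triangleq\operatorname{dist}(X(x),\mathcal C_j),\qquad Q_j\triangleq|x|^2+\kappa\left(\tfrac19D_j^2+|w'|^2\right).$$
Each $\mathcal C_j$ is closed, convex, and contains the origin, and the linear map $X$ has norm at most $3$. Hence, $Q_j\in\mathcal Q_\kappa$. The initial state has $y=v=1$, $a=1-\mu$, and all other entries zero.

**Lemma 5.** *For $k\leq j\leq N$, the costs $Q_j$ and $Q_N$ agree within distance $r$ of the set $\{x:y\geq0,\ v\geq\theta_jy\}$.*

*Proof:* Let $x$ be such a point, and let $\hat X=(\hat X_1,\hat y,-\hat v)$ be the projection of $X(x)$ onto $\mathcal C_j$. The entries of $\nu(\lambda)$ are nonnegative, so decreasing an entry of a point of $\mathcal C_j$ keeps it in $\mathcal C_j$. Thus, $\hat X\leq X(x)$ entrywise. In particular, $\hat y\leq y$ and $\hat v\geq v$. For $1/2\leq\lambda<\theta_j$,
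$$\frac\partial{\partial\lambda}\left(\nu(\lambda)^T\hat X-\gamma(\lambda)\right)=2(\hat v-\lambda\hat y)+4r\geq2(v-\lambda y)+4r\geq0,$$
because $v-\lambda y\geq-\sqrt2\,r$. The constraint at $\theta_j$ therefore implies those at smaller $\lambda$. Hence, $\hat X\in\mathcal C_N\subset\mathcal C_j$, and $D_j(x)=D_N(x)$. ∎

**Lemma 6.** *For $k\leq j\leq N$, $V_{Q_j}^*(x_0)\leq e^{CN}\Gamma_j^2$.*

*Proof:* Let $\sigma\triangleq v/y$ and
$$\psi(\sigma)\triangleq\min\{\mu+(\theta_j-\sigma)_+^2,\ 1+\sigma\}.$$
Keep $w'=0$ and $a=(\sigma^2-\psi(\sigma))y$, which is consistent with the initial state. Then $\dot\sigma=-\psi(\sigma)$, so $\sigma$ decreases from $1$ toward $-1$. For $\lambda\in[\theta_j,1]$,
$$\ell_\lambda/y=\psi(\sigma)-\mu-(\lambda-\sigma)^2\leq0.$$
Thus, $D_j=0$ along this trajectory.

Until $\sigma=\theta_j$, which takes time at most $1/\mu$, the position is $y=\Gamma(\sigma)$. The further time needed to reach $\sigma=-1/2$ is
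$$\int_{-1/2}^{\theta_j}\frac{d\sigma}{\psi(\sigma)}\leq\frac\pi{2\sqrt\mu}+\log4=\pi N+\log4.$$
During this time $\dot y\leq y$, and afterward $\dot y\leq-y/2$. Hence, $\int y^2\leq e^{CN}\Gamma_j^2$. Finally, $|v|+|a|+|\dot a|\leq Cy$, and $z_1,\dots,z_{d-2}$ are the states of a stable filter driven by $y$. The cost is therefore at most $C\int y^2$. ∎

*Proof of the lower bound in Theorem 1(c):* By Markov's inequality and a union bound, some realization of the controller satisfies
$$J_{Q_j}\leq2Np\,V_{Q_j}^*(x_0),\qquad k\leq j\leq N.\tag{14}$$
Consider its trajectory under $Q_N$. While $y>0$, define
$$\sigma\triangleq\frac vy,\qquad\beta\triangleq\frac{3D_N+|e_y|+|e_v|+\gamma(\sigma)}y,\qquad I(t)\triangleq\int_0^t\beta\,d\tau.$$
Let $[0,T)$ be the maximal interval on which $y>0$, $\sigma>1/2$, and $I<\mu/2$.

On this interval, $\frac d{dt}\log y\geq\sigma-\beta$. When $\sigma\leq1$, the inequality $\ell_\sigma\leq\gamma(\sigma)+3D_N$ gives
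$$\dot\sigma=-\mu+\frac{-\ell_\sigma+e_v-\sigma e_y}y\geq-\mu-\beta.$$
With $\hat\sigma\triangleq\min\{\sigma,1\}$, it follows that $\frac d{dt}\log(y/\Gamma(\hat\sigma))\geq-2\beta/\mu$ almost everywhere. Hence, for $0\leq t'\leq t<T$,
$$y(t)\geq e^{-1}\Gamma(\hat\sigma(t)),\qquad y(t)\geq y(t')\,e^{(t-t')/2-1}.\tag{15}$$
In particular, $y\geq1/e$. Since the cost is finite, so is $T$. At time $T$, either $\sigma=1/2$ or $I=\mu/2$.

Let $t_j$ be the smaller of $T$ and the first time at which $\sigma=\theta_j$, so that $t_N=T$. For $j\geq k$, Lemma 5 and locality show that the runs under $Q_j$ and $Q_N$ have the same trajectory and running cost on $[0,t_j]$. By (14) and Lemma 6,
$$\int_0^{t_j}\left(D_N^2+|w'|^2\right)dt\leq e^{CN}\Gamma_j^2\,\frac p\kappa.\tag{16}$$
By (15), $\int_0^{t_k}y^{-2}\leq C$, and $\int_{t_{j-1}}^{t_j}y^{-2}\leq C\Gamma_{j-1}^{-2}$ for $j>k$. Also, $\gamma(\sigma)$ vanishes before $t_k$, and $\int_{t_k}^T\gamma(\sigma)/y\leq Cr/\Gamma_k$. Applying the Cauchy–Schwarz inequality on each of these intervals, with (13) and (16), gives
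$$I(T)\leq e^{CN}(1+r)\sqrt{p/\kappa}+Ce^{-N}.$$

Suppose $p\leq e^{-C'N}\kappa/(1+r)^2$. If $C'$ and $\kappa$ are large, then $I(T)<\mu/2$, so $\sigma(T)=1/2$. By (15), $y(T)\geq\kappa^{3/2}/e$, and (3) gives $J_{Q_N}\geq c\kappa^3$. However, $V_{Q_N}^*(x_0)\leq C\kappa$, so (14) gives $J_{Q_N}\leq CN\kappa^2$. This contradiction proves the bound. ∎

### C. At Least Three Unactuated Directions

With a third unactuated direction, two costs suffice. They require opposite actions before they can be distinguished.

*Proof of Theorem 1(d):* Scale so that $r=1$. Constants in this proof may depend on $\vartheta$. Let $S$ be the shift matrix and $y\triangleq z_1$. For $0<\varepsilon\leq1$, let $k$ be the row vector for which $M\triangleq S-e_dk$ has characteristic polynomial $(\lambda+\varepsilon)^d$. With $\alpha\triangleq a+kz$,
$$\dot z=Mz+e_d\alpha+Hw'.$$
The impulse response from $\alpha$ to $y$ is $h(t)=t^{d-1}e^{-\varepsilon t}/(d-1)!$.

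Start at $z=sMe_d$, $\alpha=0$, and $w'=0$, where $s>0$ is small enough that $|x_0|\leq L$ for all $\varepsilon$. The free response of $y$ is $s\dot h$. Since $d\geq3$, it vanishes at $t=0$, and its positive and negative extrema are proportional to $\varepsilon^{2-d}$. Fix $\varepsilon$ so that both have magnitude at least $4$.

Select $0<2t_1<\bar T$ such that $|s\dot h|\leq1/2$ outside $(2t_1,\bar T)$, and define
$$\delta\triangleq\frac1{2\int_0^\infty h},\qquad\underline h\triangleq\min_{[t_1,\bar T]}h,\qquad\bar h\triangleq\max h,\qquad t_0\triangleq\frac{t_1\underline h}{2\bar h}.$$
Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz and compactly supported, with $\chi(0)=0$ and $\chi=1$ on $[t_0,\bar T]$. The reference trajectories with $w'=0$ and $\alpha=\mp\delta\chi$ have outputs $y_\pm=s\dot h\mp\delta\,h*\chi$. The maxima $Y_\pm\triangleq\max(\pm y_\pm)$ exceed $3$ and are attained at times $T_\pm\in[2t_1,\bar T]$. For a small constant $c_0>0$, the costs
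$$Q_\pm\triangleq|x|^2+c_0\kappa\left((|\alpha|-\delta)_+^2+|w'|^2+(\pm y-Y_\pm)_+^2\right)$$
belong to $\mathcal Q_\kappa$. Each penalty vanishes on its reference trajectory, so $V_{Q_\pm}^*(x_0)\leq C$.

Suppose a realization of the controller satisfies $J_{Q_+}+J_{Q_-}\leq\eta\kappa$, where $\eta\leq1$. Let $\hat\alpha$ be $\alpha$ saturated to $[-\delta,\delta]$. In either run, $\alpha-\hat\alpha$ and $w'$ have $L^2$ norm at most $C\sqrt\eta$. Since $M$ is Hurwitz,
$$\sup_t|z|\leq C,\qquad\sup_t|y-s\dot h-h*\hat\alpha|\leq C\sqrt\eta.$$
For small $\eta$, this gives $|y|\leq2$ on $[0,t_1]$. The costs agree where $|y|\leq3$, so the two runs coincide on $[0,t_1]$. Marking the runs by superscripts,
$$\begin{aligned}\pm y^\pm(T_\pm)-Y_\pm&\geq\int_0^{T_\pm}h(T_\pm-t)\left(\delta\chi\pm\hat\alpha^\pm\right)dt-C\sqrt\eta\\&\geq\underline h\int_0^{t_1}(\delta\pm\hat\alpha)\,dt-\delta t_0\bar h-C\sqrt\eta.\end{aligned}$$
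The two lower bounds sum to $\delta t_1\underline h-C\sqrt\eta$. Thus, for small $\eta$, one run exceeds its threshold by a positive constant independent of $\eta$ and $\kappa$.

Since $\dot y=z_2+(Hw')_1$, the output satisfies $|y(t)-y(t')|\leq C|t-t'|^{1/2}$ for $|t-t'|\leq1$. Half of the excess therefore persists for a fixed positive time, which costs at least $c\kappa$, with $c$ independent of $\eta$. This is a contradiction for small $\eta$. Hence, every realization has $J_{Q_+}+J_{Q_-}\geq c\kappa$, and taking expectations gives $p\geq c\kappa$. ∎

## VI. Conclusion

For the plants of Assumption 1, smooth strongly convex costs, and small approximation balls, the price of locality has exponent $0$, $1/4$, or $1$ in the condition number. With at most one unactuated direction, the best exponent is attained without an excitation condition or Bellman error extrapolation. With two or more, the loss is caused by missing information, so additional kernels or memory within a run cannot lower the exponent. Lowering it requires knowledge of the cost far from the current state.

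The results concern the worst case over $\mathcal Q_\kappa$ and do not preclude good performance on a particular problem. They leave a polylogarithmic gap for $d\leq1$, and they do not decide whether $\Pi=o(\kappa)$ for $d=2$ at a fixed radius. The dependence on large radii for $d=1$, unmatched nonlinearities, and trajectory tracking are subjects for future research.
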